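\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem*{continued}{Example 1 (continued)}
\newcommand{\T}{\top}
\newcommand{\cG}{\mathcal G}
\newcommand{\bZ}{\boldsymbol Z}
\newcommand{\bY}{\boldsymbol Y}
\newcommand{\bR}{\boldsymbol R}
\newcommand{\bX}{\boldsymbol X}
\newcommand{\eqd}{\stackrel{\mathrm d}{=}}

\title{Optimal covariate adjustment can lengthen residual-based\\ confidence intervals in bipartite experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For bipartite experiments, Lu, Shi, Fang, Zhang and Ding (2025) choose the covariate adjustment that minimizes the true variance and then compute a conservative standard error from the residuals. We establish the limits of this strategy under Bernoulli randomization on graphs of bounded degree. First, we construct random populations in which the observed residuals, at the limiting optimal coefficient, have exactly the distribution of the observed outcomes multiplied by some $\lambda>1$. Every scale-equivariant standard error that sees only the residuals then grows by the factor $\lambda$. Such populations exist, along a subsequence, unless the graph is asymptotically a cluster design. The factor is arbitrary if outcome units of degree one and of some higher degree both have positive limiting proportions. Second, for disjoint copies of a graph with nonsingular design covariance, the largest such $\lambda$ is exactly the best guarantee these standard errors can offer. We compute it for a class of graphs with treatment probability $1/2$. Third, on an odd cycle of length $n$ with treatment probability $1/2$, the best expansion of one covariate into $k$ covariates still lets the interval of Lu et al.\ grow by order $n^{1/k}$ at the oracle coefficient. Fourth, their feasible estimator can be inconsistent under their stated assumptions. We give a modification that is valid for bounded data and is asymptotically no worse than any bounded coefficient, in both true variance and interval length.
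\end{abstract}

\section{Introduction to covariate adjustment in bipartite experiments}

A bipartite experiment randomizes intervention units, such as power plants, and records outcomes on the units linked to them, such as nearby neighborhoods \citep{zigler}. \citet{lu} developed a design-based analysis of the total treatment effect in this setting. The variance of their H\'ajek estimator is not estimable, so they report an upper bound. They observed that the \emph{change} in variance caused by linear covariate adjustment is estimable, and used this to find the optimal coefficient. Their interval applies the same upper bound to the residuals.

An analyst wants adjustment to reduce both the true variance and the length of the interval. One regression achieves both goals under complete randomization \citep{lin}, and \citet{su} extended that theory to cluster randomization. The goals can differ in other designs. \citet{li} distinguished sampling precision from estimated precision under rerandomization, and \citet{middleton} and \citet{chang} studied optimal adjustment together with variance bounds for general designs. \citet[Remark 4.1]{lu} noted that their estimated variance may increase, regarded this as unlikely in realistic settings, and listed three other ways to choose the coefficient. One might also try a different variance estimator, such as those of \citet{aronow}, \citet{harshaw} or \citet{park}.

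To our knowledge, no earlier result says how large the increase can be, or whether a better variance estimator can prevent it. We answer both questions for Bernoulli randomization on graphs of bounded degree. The cause is that optimal adjustment can make the errors of the two arms larger while making them cancel. The residuals reveal the larger errors but need not reveal the cancellation.

Our contributions are as follows. First, we show that optimal adjustment can \emph{amplify} the data: at the limiting optimal coefficient, the residuals are distributed as $\lambda$ times the raw outcomes. One example therefore applies to all scale-equivariant standard errors based on residuals. Only asymptotic cluster designs are exempt, which gives a converse to the classical guarantees. Second, for replicated graphs with nonsingular design covariance, we match this lower bound with a quadratic variance bound. Third, we determine, on the odd cycle with fair coins, the rate at which additional covariates reduce the harm. Fourth, we give a counterexample to the consistency claim in \citet[Theorem 4.1]{lu}, and a procedure that avoids both problems by using the covariates in the standard error. Our lower bounds concern worst cases and do not conflict with the simulations of \citet{lu}.

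Throughout, $\|\cdot\|$ is the Euclidean norm, $\succeq$ is the Loewner order, and $\eqd$ is equality in distribution. A sign is a random variable uniform on $\{-1,1\}$. Limits are taken as the number $n$ of outcome units grows.

\section{Setup: estimators, variances, and standard errors}

\subsection{Bipartite experiments and linear adjustment}

Outcome unit $i$ is linked to a set $\cG_{+i}$ of intervention units and has degree $G_{+i}=|\cG_{+i}|\ge1$.

\begin{assumption}\label{a:design}
The potential outcome of unit $i$ depends only on the treatments in $\cG_{+i}$. The treatments $Z_k$ are independent Bernoulli$(p)$ variables, with $p=1-q\in(0,1)$ fixed. The degrees on both sides of the graph are bounded by a constant.
\end{assumption}

This implies Assumptions 1, 2, 4 and 5 of \citet{lu}. By \emph{bounded data} we mean uniformly bounded outcomes and covariates, with a fixed number of covariates.

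Let $T_i$ and $C_i$ indicate that all of $\cG_{+i}$ is treated and that none of it is, respectively. Let $y_1,y_0\in\mathbb R^n$ be the centered potential outcomes in these two arms. The total treatment effect $\tau$ is the difference of their means before centering. Put $w_{1i}=T_i/p^{G_{+i}}-1$ and $w_{0i}=1-C_i/q^{G_{+i}}$. The \emph{design covariance} is
\[
\Lambda=\operatorname{cov}\begin{pmatrix}w_1\\w_0\end{pmatrix}
=\begin{pmatrix}\Lambda_1&\Lambda_\tau\\ \Lambda_\tau&\Lambda_0\end{pmatrix}.
\]
With $\theta_{ij}=|\cG_{+i}\cap\cG_{+j}|$, the entries of $\Lambda_1,\Lambda_0,\Lambda_\tau$ are $p^{-\theta_{ij}}-1$, $q^{-\theta_{ij}}-1$ and $1\{\theta_{ij}>0\}$. A vector without an arm subscript, such as $w$ or $y$, stacks the two arms.

Let $\bX$ be the centered covariate matrix, with rows $X_i^\T$. For $\beta=(\beta_1,\beta_0)$, the potential residuals are $r_z=y_z-\bX\beta_z$, and the observed residuals are
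\[
R_i(\beta)=Y_i-T_iX_i^\T\beta_1-C_iX_i^\T\beta_0 .
\]
The estimator $\hat\tau(\beta)$ is the difference between the weighted means of $R_i(\beta)$ with weights $T_i/p^{G_{+i}}$ and $C_i/q^{G_{+i}}$. After multiplication by $n$, its asymptotic variance and the upper bound of \citet{lu} are
\[
V(\beta)=n^{-1}r^\T\Lambda r,\qquad
U(\beta)=\{V_1(\beta)^{1/2}+V_0(\beta)^{1/2}\}^2,\qquad\text{where } V_z(\beta)=n^{-1}r_z^\T\Lambda_zr_z .
\]
Let $D=\operatorname{diag}(\bX,\bX)$ and
\[
\Omega=\frac1nD^\T\Lambda D,\qquad
b_1=\frac1nD^\T\Lambda\begin{pmatrix}y_1\\0\end{pmatrix},\qquad
b_0=\frac1nD^\T\Lambda\begin{pmatrix}0\\y_0\end{pmatrix}.
\]
The oracle coefficient $\tilde\beta=\Omega^\dagger(b_1+b_0)$, where $\dagger$ is the pseudoinverse, minimizes $V$. Its residuals satisfy
\begin{equation}\label{e:normal}
\bX^\T(\Lambda r)_1=\bX^\T(\Lambda r)_0=0 .
\end{equation}
The feasible coefficient of \citet{lu} is $\hat\beta=\Omega^\dagger(\hat b_1+\hat b_0)$. The estimators $\hat b_1$ and $\hat V_1$ center the outcomes at their treated H\'ajek mean and weight the $(i,j)$ term by $T_iT_j/E(T_iT_j)$. The control versions are analogous, and together they give $\hat U$.

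The \emph{moments} of a population are the numbers $n^{-1}u^\T\Lambda_*u'$, where $*\in\{1,0,\tau\}$ and $u,u'$ range over $y_1$, $y_0$ and the columns of $\bX$. When the moments converge, a subscript $\infty$ denotes a limit.

\subsection{A motivating example}

\begin{example}\label{ex:three}
Let $p=1/2$ and $A\ge1$. Take an even number of copies of three outcome units with neighborhoods $\{1\},\{2\},\{1,2\}$. Their outcomes are $(1,1/A,0)$ under every assignment, and their covariate values are $(1-A,-A,A)$. Reverse all signs in half of the copies. With $\chi_k=2Z_k-1$, one copy contributes $\pm(\chi_1+\chi_2/A)$ to $w_z^\T y_z$. It contributes $\pm(\chi_1+A\chi_1\chi_2)$ to $w_1^\T\bX$ and $\pm(\chi_1-A\chi_1\chi_2)$ to $w_0^\T\bX$. Hence
\[
3V_z(\beta)=(1-\beta_z)^2+A^2\beta_z^2+A^{-2},\qquad
3V(\beta)=(2-\beta_1-\beta_0)^2+A^2(\beta_1-\beta_0)^2+4A^{-2}.
\]
Without adjustment the bound is exact: $U(0)=V(0)=\frac43(1+A^{-2})$. At $\tilde\beta=(1,1)$, the true variance falls to $\frac43A^{-2}$, whereas the bound rises to $\frac43(A^2+A^{-2})$.
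\end{example}

Changing the coefficient does not help here. Every $\beta$ has $U(\beta)\ge4/3$. Every $\beta$ with $U(\beta)\le U(0)$ has $|\beta_z|\le3/A$, and so removes only a fraction $O(1/A)$ of the true variance. For large $A$, all three alternatives in \citet[Remark 4.1]{lu} therefore give up almost the entire gain.

\subsection{Residual-based standard errors}

We next ask whether replacing $U$ can help.

\begin{definition}[Residual-based standard error]\label{d:se}
A residual-based standard error is a statistic $S_n(\bZ,\bY)\ge0$ that may use the graph and auxiliary randomness but not the covariates. It is unchanged when a constant is added to the observed outcomes of either arm, and $S_n(\bZ,c\bY)=cS_n(\bZ,\bY)$ for $c>0$. After adjustment, one reports $S_n\{\bZ,\bR(\beta)\}$. It is conservative if $P\{nS_n(\bZ,\bY)^2\ge V(0)-\varepsilon\}\to1$ for every $\varepsilon>0$ and every uniformly bounded sequence of populations.
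\end{definition}

The definition covers the standard error of \citet{lu}. It also covers quadratic variance bounds, jackknives and bootstraps computed from residuals centered within each arm.

\section{Amplification of the residuals}

\subsection{Definition and consequences}

Like other design-based lower bounds \citep[e.g.,][]{kandiros}, ours draw the finite population at random. A \emph{block model} splits the outcome units into blocks of bounded size. It draws their potential outcomes and covariates independently across blocks and independently of $\bZ$. All draws have mean zero and are either uniformly bounded or Gaussian with bounded variances. Outcomes under mixed exposure are zero. In a block model, we form $\bR(\beta)$ from the covariates as drawn. Centering them only shifts each arm by a constant, which leaves $S_n$ unchanged.

\begin{definition}[Amplification]\label{d:amp}
A block model amplifies by $\lambda$ if the following hold.

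(a) The moments converge almost surely to constants, $\Omega_\infty$ is nonsingular, and $V_{z,\infty}(0)>0$ for $z=0,1$.

(b) For the unique minimizer $\beta^*$ of $V_\infty$ and every $n$, we have $\{\bZ,\bR(\beta^*)\}\eqd(\bZ,\lambda\bY)$.
\end{definition}

Condition (a) is a stronger form of Assumption 6 of \citet{lu}, normalized by $n$. It ensures that amplification does not come from a poor choice among several optimal coefficients.

\begin{proposition}[Consequences of amplification]\label{p:conseq}
Under Assumption~\ref{a:design}, suppose that a block model amplifies by $\lambda$. Then every residual-based standard error satisfies
\[
S_n\{\bZ,\bR(\beta^*)\}\eqd\lambda S_n(\bZ,\bY).
\]
Moreover, $U(\tilde\beta)/U(0)\to\lambda^2$ almost surely. If the model is bounded, then $\hat U(\hat\beta)/\hat U(0)\to\lambda^2$ in probability.
\end{proposition}

The first statement concerns the limiting coefficient. It extends asymptotically to estimated coefficients for any standard error that, like $\hat U^{1/2}$, is insensitive to consistent estimation of $\beta^*$.

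\subsection{Graphs that allow amplification}

Call a sequence of graphs an \emph{asymptotic cluster design} if, after deleting $o(n)$ outcome units, all remaining ones have the same degree and any two neighborhoods are equal or disjoint. Unit-level and cluster-level randomization are the cases of degree one.

\begin{theorem}[Only cluster designs are exempt]\label{t:dich}
Assume Assumption~\ref{a:design}.

(a) In an asymptotic cluster design, for bounded data with convergent moments, some minimizer of $V_\infty$ also minimizes $U_\infty$.

(b) Every other sequence of graphs has a subsequence on which a bounded block model with two covariates amplifies by some $\lambda>1$.
\end{theorem}

The factor becomes unbounded when units of degree one are mixed with others. The simulations of \citet{lu} use such a mixture, with degrees uniform on $\{1,\ldots,5\}$.

\begin{theorem}[Unbounded loss with mixed degrees]\label{t:unb}
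Assume Assumption~\ref{a:design}. Suppose that the proportions of outcome units of degree $1$ and of some degree $d\ge2$ have positive limits. Fix any $\lambda>1$.

(a) A bounded block model with two covariates and blocks of size one amplifies by $\lambda$, while $V_\infty(\beta^*)\le V_\infty(0)/\lambda^2$.

(b) There is a bounded block model with one covariate, blocks of size one and $\min_\beta V_\infty(\beta)=0<V_\infty(0)$, with the following property. For every fixed $\beta$, every conservative residual-based standard error satisfies
\[
\frac{n^{1/2}S_n\{\bZ,\bR(\beta)\}}{U_\infty(0)^{1/2}}\ \ge\ \lambda\left[1-\left\{\frac{V_\infty(\beta)}{V_\infty(0)}\right\}^{1/2}\right]-o_P(1).
\]
\end{theorem}

In part (a), the true standard error shrinks by at least $\lambda$ while every residual-based standard error grows by $\lambda$. Part (b) shows that the difficulty is not confined to the optimal coefficient. Any fixed percentage gain in true precision can force an arbitrarily long interval.

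\section{Sharp limits on the increase in length}

\subsection{The best residual-based standard error}

Let the experiment consist of $N$ disjoint copies of a fixed graph $H$, with $h$ outcome units and design covariance $\Lambda_H$. A treated outcome and a control outcome are never observed together if their units share a neighbor. Let $\Pi$ set the corresponding entries of a symmetric $2h\times2h$ matrix to zero.

Any symmetric $M$ with $M=\Pi M$ and $M\succeq\Lambda_H$ gives a valid quadratic bound in the sense of \citet{harshaw}:
\[
B_M(\beta)=n^{-1}\sum_{c=1}^N r_{[c]}^\T Mr_{[c]}\ \ge\ V(\beta),
\]
where $r_{[c]}$ collects the residuals of copy $c$. For bounded data, inverse probability weighting estimates $B_M$ consistently and yields a conservative residual-based standard error.

Define $\lambda_H$ as the largest $\lambda$ for which there are square-integrable random vectors $y,r\in\mathbb R^{2h}$, not both zero, with
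\begin{equation}\label{e:program}
E\{(y_a-r_a)^\T(\Lambda_Hr)_b\}=0\quad(a,b=0,1),\qquad \Pi E(rr^\T)=\lambda^2\,\Pi E(yy^\T).
\end{equation}
For each $\lambda$, this is a semidefinite feasibility problem in the second moments of $(y,r)$.

\begin{theorem}[Amplification determines the best guarantee]\label{t:dual}
Let $p\in(0,1)$ and let $\Lambda_H$ be nonsingular. Then $\lambda_H$ exists and $1\le\lambda_H<\infty$.

(a) If $\lambda_H>1$, a Gaussian block model with at most two covariates amplifies by $\lambda_H$.

(b) For every $\lambda>\lambda_H$, some valid quadratic bound satisfies $B_M(\tilde\beta)\le\lambda^2B_M(0)$ for all $N$, all outcomes, and all covariates of any dimension.
\end{theorem}

Thus no residual-based standard error, however nonlinear, has a better guarantee than the quadratic bounds. For $p=1/2$ the guarantee can be made explicit. In that case $\Lambda_1=\Lambda_0$, and with $\Lambda_\pm=(\Lambda_1\pm\Lambda_\tau)/2$,
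\begin{equation}\label{e:split}
y^\T\Lambda y=s^\T\Lambda_+s+t^\T\Lambda_-t,\qquad s=y_1+y_0,\quad t=y_1-y_0 .
\end{equation}
The $(i,j)$ entries of $\Lambda_+$ and $\Lambda_-$ count the nonempty subsets of $\cG_{+i}\cap\cG_{+j}$ of odd and even size. They are the two halves of the expansion in \citet[Proposition C.1]{lu}.

\begin{theorem}[Closed form for fair coins]\label{t:closed}
Let $p=1/2$ and let $\Lambda_H$ be nonsingular. Let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\Lambda_-^{-1}\Lambda_+$ for $H$, and put
\[
K=(\kappa^{1/4}+\kappa^{-1/4})/2 .
\]

(a) Some valid quadratic bound satisfies $B_M(\tilde\beta)\le K^2B_M(0)$ for all $N$, outcomes and covariates, and $\lambda_H\le K$.

(b) Suppose that any two outcome units in the same component of $H$ share a neighbor. Then $\lambda_H=K$. If $\kappa>1$, a bounded block model amplifies by $K$.
\end{theorem}

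The bound in (a) applies a multiple of the matrix geometric mean of $\Lambda_+$ and $\Lambda_-$ to each arm. It controls the effect of adjustment, but it need not be smaller than $U$.

\begin{example}[A shared hub]
Give each of $h\ge2$ outcome units one private neighbor and one common neighbor, and let $p=1/2$. Then $\Lambda_+=I+11^\T$ and $\Lambda_-=I$, so
\[
\lambda_H=\{(h+1)^{1/4}+(h+1)^{-1/4}\}/2 .
\]
Large amplification is therefore possible even when all outcome units have degree two.
\end{example}

\subsection{The best set of additional covariates}

An analyst might instead keep $U$ and add covariates derived from the graph, such as interactions with degree or neighborhood averages. The next result allows any such construction that does not use the outcomes.

Consider the cycle $\cG_{+i}=\{i,i+1\}$, with indices modulo $n$. Given a centered covariate $x$, the analyst adjusts for a space $\mathcal X\ni x$ of centered vectors with dimension at most $k$. Define
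\[
F_k(n)=\sup_x\ \inf_{\mathcal X}\ \sup_{y\ne0}\ \{U(\tilde\beta)/U(0)\}^{1/2}.
\]

\begin{theorem}[Additional covariates on the cycle]\label{t:aug}
Let $p=1/2$ and fix $k\ge1$. There is a constant $c_k>0$ such that, for all sufficiently large odd $n$,
\[
c_k\,n^{1/k}\le F_k(n)\le\sqrt{10}\,n^{1/k}.
\]
The lower bound holds even when there is no treatment effect.
\end{theorem}

This is a finite-population statement about the oracle coefficient, and it imposes no convergence of moments. No fixed number of derived covariates keeps the increase uniformly bounded, even though every degree equals two.

\section{Estimation and inference without the trade-off}

\subsection{Instability of the pseudoinverse}

Before repairing the interval, we address a difficulty with the point estimator. Assumption 6 of \citet{lu} allows $\Omega_\infty$ to be singular. Their Theorem 4.1(b) asserts that $\hat\tau(\hat\beta)$ is consistent, but the pseudoinverse is discontinuous at singular matrices.

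\begin{proposition}[One extra edge can destroy consistency]\label{p:incons}
Let $p=1/2$, $n=4N+2$, $\cG_{+1}=\{1,n+1\}$, and $\cG_{+i}=\{i\}$ for $i\ge2$. There are bounded data with one covariate that satisfy all hypotheses of \citet[Theorem 4.1(b)]{lu} and for which
\[
\hat\tau(\hat\beta)-\tau\ \to\ 4J\xi\xi'
\]
in distribution. Here $J$ is Bernoulli$(1/4)$, $\xi$ and $\xi'$ are standard normal, and the three are independent.
\end{proposition}

This failure is separate from amplification, where $\Omega_\infty$ is nonsingular.

\subsection{A standard error that uses the covariates}

We regress the error of \emph{each} arm on the covariate imbalances of \emph{both} arms, and only then apply the Cauchy--Schwarz inequality. This records the cancellation that the residuals hide. A ridge penalty removes the instability. With $\epsilon=n^{-1/10}$ and $\Omega_\epsilon=\Omega+\epsilon I$, define
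\[
\hat\tau^\star=\hat\tau\{\Omega_\epsilon^{-1}(\hat b_1+\hat b_0)\},\qquad
\hat u_z=\hat V_z(0)-\hat b_z^\T\Omega_\epsilon^{-1}\hat b_z,\qquad
\hat U^\star=\Big[\sum_{z=0,1}\{\max(\hat u_z,0)+\epsilon\}^{1/2}\Big]^2 .
\]
Covariates have been used to tighten variance bounds without interference \citep{dfm}. \citet{middleton} proposed the related device of pairing an optimal estimator with the variance bound of another estimator.

\begin{theorem}[Simultaneous improvement]\label{t:repair}
Assume Assumption~\ref{a:design} and bounded data. Let $\beta^{(n)}$ be any bounded deterministic sequence of coefficients.

(a) $n^{1/2}(\hat\tau^\star-\tau)=W_n+o_P(1)$, where $E(W_n)=0$ and $\operatorname{var}(W_n)\le V(\beta^{(n)})+o(1)$.

(b) $\hat U^\star\le U(\beta^{(n)})+o_P(1)$.

(c) With $z_{\alpha/2}$ the upper $\alpha/2$ normal quantile, the interval $\hat\tau^\star\pm z_{\alpha/2}(\hat U^\star/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$.
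\end{theorem}

The theorem needs neither convergent moments nor a nonsingular $\Omega$. Different sequences may be used in (a) and (b).

\begin{continued}
The two covariate imbalances of a copy span $\chi_1$ and $\chi_1\chi_2$, leaving the error $\chi_2/A$ in each arm. Thus $\hat U^\star\to\frac43A^{-2}=V(\tilde\beta)$ in probability. In the limit, the new interval is shorter by a factor of at least $A$ than the interval based on $U(\beta)$, for every $\beta$.
\end{continued}

\section{Discussion}

Outside asymptotic cluster designs, optimal adjustment can lengthen every interval based on a residual-based standard error. A guarantee of no harm therefore requires a standard error outside that class, such as the one in Theorem~\ref{t:repair}.

Three questions remain open. First, Theorem~\ref{t:dual} treats replicated graphs, and we do not know the exact factor for general connected graphs. Second, Theorem~\ref{t:aug} concerns the bound $U$, and other bounds may have a different exponent. Third, we do not claim that the interval in Theorem~\ref{t:repair} is the shortest valid one, or that its ridge parameter suits small samples.

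\newpage
\appendix
\begin{center}\LARGE\bf Supplementary Material\end{center}

Section~\ref{s:lemmas} contains two lemmas. Section~\ref{s:proofs} proves the results in the order in which they were stated.

\section{Two lemmas}\label{s:lemmas}

\subsection{Estimation errors}

\begin{lemma}\label{l:est}
Assume Assumption~\ref{a:design} and bounded data. Then $\hat b_z-b_z$ and the coefficients of the quadratic polynomial $\hat V_z(\beta)-V_z(\beta)$ are $O_P(n^{-1/2})$. Also $n^{-1/2}w^\T D=O_P(1)$ and, uniformly in $\beta$,
\[
n^{1/2}\{\hat\tau(\beta)-\tau\}=n^{-1/2}w^\T(y-D\beta)+(1+\|\beta\|)\,O_P(n^{-1/2}).
\]
\end{lemma}

\begin{proof}
A sum of $O(n)$ bounded terms whose dependency graph has bounded degree has variance $O(n)$. So $w_z^\T1$, $w_z^\T y_z$ and $w_z^\T\bX$ are $O_P(n^{1/2})$. The expansion follows from
\[
\hat\tau(\beta)-\tau=\frac{w_1^\T r_1}{n+w_1^\T1}+\frac{w_0^\T r_0}{n-w_0^\T1}.
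\]
The same variance bound applies to the weighted double sums, which have $O(n)$ nonzero terms and are unbiased when centered at the true means. Centering at the H\'ajek means changes the normalized sums by $O_P(n^{-1/2})$.
\end{proof}

\subsection{A sufficient condition for amplification}

In a block model, each uncentered moment is $n^{-1}$ times a sum of $O(n)$ terms with bounded fourth moments and a dependency graph of bounded degree. Its fourth central moment is $O(n^{-2})$. By the Borel--Cantelli lemma, it differs from its expectation by $o(1)$ almost surely. The sample means tend to zero for the same reason, and $\Lambda$ has bounded operator norm, so centering is negligible. Only pairs within a block contribute to the expectation.

Our models use finitely many types of blocks and set all other outcomes and covariates to zero. There are $\{\pi_j+o(1)\}n$ blocks of type $j$, with $\pi_j>0$. They share a distribution and a principal submatrix $\Lambda^{(j)}$ of $\Lambda$. Write $\langle f\rangle=\sum_j\pi_jE_j(f)$. Inside these brackets, vectors refer to one block and $\Lambda$ means $\Lambda^{(j)}$.

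\begin{lemma}\label{l:recipe}
Let $\lambda>1$. For each type, let $(y,r)$ be a mean-zero random pair, bounded or Gaussian. Suppose that:

(i) under every assignment, the observed coordinates of $r$ and of $\lambda y$ have the same distribution;

(ii) $\langle(y_a-r_a)^\T(\Lambda r)_b\rangle=0$ for $a,b=0,1$;

(iii) some type has nonsingular $\Lambda^{(j)}$ and nonzero $y$, and any linear relation between $y_1-r_1$ and $y_0-r_0$ that holds almost surely on this type holds on all types.

Take $y$ as the outcomes, and a basis of the span of $y_1-r_1$ and $y_0-r_0$ as the covariates. Then the model amplifies by $\lambda$, with residuals $r$.
\end{lemma}

\begin{proof}
The moments converge by the discussion above. The span is nonzero, since $y=r$ would contradict (i) and (iii). By (iii), $\Omega_\infty$ is positive definite. Some coefficient $\beta^*$ has residuals $r$, and by (ii) it solves the limiting normal equations. Condition (i) and independence of the blocks give Definition~\ref{d:amp}(b).

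It remains to check that both arms have positive variance. Applying (i) to the two constant assignments gives $V_{z,\infty}(\beta^*)=\lambda^2V_{z,\infty}(0)$. If this is zero for one arm, the Cauchy--Schwarz inequality makes the cross terms vanish at both $0$ and $\beta^*$. Then $V_\infty(\beta^*)=\lambda^2V_\infty(0)$. This contradicts optimality, because $V_\infty(0)>0$ by (iii).
\end{proof}

\section{Proofs}\label{s:proofs}

\subsection{Proof of Proposition~\ref{p:conseq}}

The first claim follows from Definitions~\ref{d:se} and~\ref{d:amp}. Conditioning on a constant assignment shows that $r_z\eqd\lambda y_z$ before centering. Taking expectations and limits gives $V_{z,\infty}(\beta^*)=\lambda^2V_{z,\infty}(0)>0$. Since $\Omega_\infty$ is nonsingular, $\tilde\beta\to\beta^*$ almost surely, which proves the second claim. Lemma~\ref{l:est} then gives the third. \qed

\subsection{Proof of Theorem~\ref{t:dich}}

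\noindent\textbf{Part (a).} Deleting $o(n)$ rows and columns changes the moments by $o(1)$. After the deletion, $\Lambda_1$ and $\Lambda_0$ are multiples of $\Lambda_\tau$, with factors bounded away from zero and infinity. Choose $\beta_z$ to minimize $V_{z,\infty}$, so that $\beta$ minimizes $U_\infty$. Then $n^{-1}\bX^\T\Lambda_zr_z\to0$, and hence $n^{-1}\bX^\T\Lambda_\tau r_z\to0$. Both equations in \eqref{e:normal} hold in the limit, so $\beta$ also minimizes $V_\infty$.

\medskip
\noindent\textbf{Part (b), Step I. Choice of blocks.} Pass to a subsequence on which the degree proportions converge and at least $cn$ deletions are needed to reach a cluster design, for some $c>0$.

If two degrees have positive limiting proportions, take single units of these degrees as two types. Otherwise, all but $o(n)$ units have one degree $d$. Among them, choose a maximal collection of disjoint pairs whose two neighborhoods intersect but differ. Deleting the paired units and the units of other degrees leaves a cluster design, so there are at least $cn/3$ pairs for large $n$. On a further subsequence, the pairs with some overlap size $l\in\{1,\ldots,d-1\}$ have a positive limiting proportion. Take them as the only type.

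In both cases, three facts hold.
\begin{enumerate}
\item An assignment reveals at most one arm within a block.
\item For each $z$, no nontrivial linear combination of $\Lambda_\tau^{(j)}$ and $\Lambda_z^{(j)}$ vanishes for all $j$. Indeed, all entries of the former equal one, whereas the latter have two distinct entries.
\item Some $\Lambda^{(j)}$ is nonsingular. For a unit of degree at least two, or one of our pairs, the exposure indicators can all vanish, and each can be the only nonzero one. So no nontrivial combination of them is constant.
\end{enumerate}

\noindent\textbf{Step II. Recoupling one arm.} Let the coordinates of $r$ be independent and uniform on $[-1,1]$. Let $\mathcal C\subset\mathbb R^2$ be the set of points
\[
\big(\langle\zeta_1^\T(\Lambda r)_1\rangle,\ \langle\zeta_1^\T(\Lambda r)_0\rangle\big)
\]
obtained by coupling $r$, on each type, with a vector $\zeta_1\eqd r_1$. Mixing couplings shows that $\mathcal C$ is convex. We claim that the point $v$ given by $\zeta_1=r_1$ is interior.

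If not, there is $(c_1,c_0)\ne0$ such that $\zeta_1=r_1$ maximizes $\langle\zeta_1^\T(Pr_1+Qr_0)\rangle$, where $P=c_1\Lambda_1+c_0\Lambda_\tau$ and $Q=c_1\Lambda_\tau+c_0\Lambda_0$. By fact 2, $Q$ has a nonzero row $i$ on some type $j$.

Divide $[-1,1]$ into $2L$ equal cells and pair consecutive cells. This writes $r_{1i}=\omega+\sigma'/(2L)$, where the sign $\sigma'$ identifies the cell within its pair and is independent of $\omega$. Let $\sigma$ be the sign of $(Qr_0)_i$, which is independent of $r_1$. Replacing $\sigma'$ by $\sigma$ gives a vector $\zeta_1\eqd r_1$. It changes the objective by
\[
\frac{\pi_j}{2L}\Big\{E|(Qr_0)_i|-\frac{P_{ii}}{2L}\Big\}.
\]
This is positive for large $L$, a contradiction.

\medskip
\noindent\textbf{Step III. Construction.} For $\lambda>1$ close enough to one, $\lambda^2v\in\mathcal C$. With probability $1/\lambda$, use a coupling that attains $\lambda^2v$. Otherwise, draw $\zeta_1$ independently of $r$. The result satisfies
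\[
\langle\zeta_1^\T(\Lambda r)_b\rangle=\lambda\langle r_1^\T(\Lambda r)_b\rangle\qquad(b=0,1).
\]
Decreasing $\lambda$ if necessary, construct $\zeta_0$ in the same way, independently of $\zeta_1$ given $r$. Put $y=\zeta/\lambda$.

Condition (ii) of Lemma~\ref{l:recipe} holds by construction, and (i) follows from fact 1. Given $r$, the vectors $y_1-r_1$ and $y_0-r_0$ are independent and nonconstant, so they satisfy no linear relation. Together with fact 3, this gives (iii). \qed

\subsection{Proof of Theorem~\ref{t:unb}}

Use single units of degrees $1$ and $d$ as the types. Put $\nu=(p,-q)^\T$, $a=p^{1-d}-1>0$ and $b=q^{1-d}-1>0$. The matrix $\Lambda^{(d)}$ is nonsingular, and direct calculation gives
\[
r^\T\Lambda^{(1)}r=pq(r_1/p+r_0/q)^2,\qquad \Lambda^{(1)}\nu=0,\qquad \Lambda^{(d)}\nu=(a,-b)^\T .
\]

\noindent\textbf{Part (a).} We construct $r$ and $\zeta=\lambda y$. On a unit of degree $d$, take independent signs $\xi,\xi',\eta$ and a small $\varepsilon>0$, and set
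\[
r=\varepsilon\Big(\frac{\lambda\xi+\eta}{a},\ \frac{\lambda\xi-\eta}{b}\Big),\qquad
\zeta=\varepsilon\Big(\frac{\xi+\lambda\eta}{a},\ \frac{\xi'-\lambda\eta}{b}\Big).
\]
On a unit of degree one, let $\delta=1/(2\lambda^2)$ and set
\[
r=\big(p(\delta\xi+\eta),\ q(\delta\xi-\eta)\big),\qquad
\zeta=\big(p(\xi_1+\delta\eta),\ q(\xi_0+\delta\eta)\big).
\]
Here $\xi_1,\xi_0$ are signs that are independent given the sign $\xi$, with $E(\xi_z\xi)=\rho_z$. The sign $\eta$ is independent of all three. On both types $\zeta_z\eqd r_z$, which is condition (i) of Lemma~\ref{l:recipe}.

Condition (ii) requires the vector $\langle(\zeta_z-\lambda r_z)\Lambda r\rangle\in\mathbb R^2$ to vanish for each $z$. We test it against $\nu$ and $(1,0)^\T$. The quantity $\nu^\T\Lambda r$ is zero at degree one and $2\varepsilon\eta$ at degree $d$. At degree $d$,
\begin{equation}\label{e:cov}
\zeta-\lambda r=\varepsilon\big((1-\lambda^2)\xi/a,\ (\xi'-\lambda^2\xi)/b\big)
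\end{equation}
is independent of $\eta$, so the first test gives zero. At degree one, $(\Lambda r)_1=2q\delta\xi$. With $(p_1,p_0)=(p,q)$, the second test therefore gives
\[
2\pi_1q\delta p_z(\rho_z-\lambda\delta)+O(\varepsilon^2),
\]
where the remainder does not depend on $\rho_z$. For small $\varepsilon$, this vanishes at some $\rho_z=1/(2\lambda)+O(\varepsilon^2)\in[0,1]$.

The two coordinates of \eqref{e:cov} are linearly independent, which gives (iii). Finally,
\[
V_\infty(\beta^*)=\pi_1pq\lambda^{-4}+O(\varepsilon^2),\qquad
V_\infty(0)\ge\pi_1pq\lambda^{-2}E(\xi_1+\xi_0)^2\ge2\pi_1pq\lambda^{-2}.
\]
The claimed variance reduction follows for small $\varepsilon$.

\medskip
\noindent\textbf{Part (b).} Draw a sign $\eta$ for each unit. At degree $d$, let the covariate be $\eta$ and the pair of outcomes be $\eta\nu$. At degree one, let the covariate be $c\eta$ and the outcomes be zero. Then
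\[
V_\infty(\beta)=\pi_d(\nu-\beta)^\T\Lambda^{(d)}(\nu-\beta)+\pi_1c^2\beta^\T\Lambda^{(1)}\beta .
\]
Thus $V_\infty(\nu)=0<V_\infty(0)$. The triangle inequality gives $V_\infty(0)^{1/2}-V_\infty(\beta)^{1/2}\le C\|\beta\|$. None of $C$, $V_\infty(0)$ and $U_\infty(0)$ depends on $c$.

Now regard the residuals as a population. At degree one, replace the pair $-c\eta(\beta_1,\beta_0)$ by $c\eta(|\beta_1|,|\beta_0|)$. This does not change the distribution of the observed data. The modified population is bounded, and its limiting variance is at least $\pi_1pqc^2\|\beta\|^2$ almost surely. Conservativeness and dominated convergence imply
\[
n^{1/2}S_n\{\bZ,\bR(\beta)\}\ge c(\pi_1pq)^{1/2}\|\beta\|-o_P(1).
\]
Taking $c$ large, independently of $\beta$ and $S_n$, proves the claim. \qed

\subsection{Proof of Theorem~\ref{t:dual}}

Let $\mathcal K$ be the set of positive semidefinite $4h\times4h$ matrices $\Gamma$ of trace one that, as second moments of $(y,r)$, satisfy the four orthogonality equations in \eqref{e:program}. This set is compact and convex.

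The choice $y=r$ shows that $\lambda=1$ is feasible. For any feasible $\lambda$, taking traces gives $E\|r\|^2=\lambda^2E\|y\|^2$, so $y$ is nonzero. Orthogonality gives $E(r^\T\Lambda_Hr)\le E(y^\T\Lambda_Hy)$. Hence $\lambda^2$ is at most the condition number of $\Lambda_H$. By compactness, there is a largest feasible value.

\medskip
\noindent\textbf{Part (a).} On each copy, draw a centered Gaussian $(y,r)$ with second moments that attain $\lambda_H$. The map $\Pi$ retains all covariances among the coordinates that an assignment reveals. This gives condition (i) of Lemma~\ref{l:recipe}. Condition (ii) is part of \eqref{e:program}, and (iii) holds because there is only one type.

\medskip
\noindent\textbf{Part (b).} For $\lambda>\lambda_H$, the compact convex set $\{\Pi(\lambda^2\Gamma_{yy}-\Gamma_{rr}):\Gamma\in\mathcal K\}$ does not contain zero. Strict separation gives a symmetric $M=\Pi M$ with
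\begin{equation}\label{e:sep}
\operatorname{tr}\{M(\lambda^2\Gamma_{yy}-\Gamma_{rr})\}>0\qquad(\Gamma\in\mathcal K).
\end{equation}
Taking $r=0$ and arbitrary $y$ shows that $M$ is positive definite. Rescale it so that $M\succeq\Lambda_H$.

For any finite population, let $(y,r)$ be the outcomes and oracle residuals of a uniformly chosen copy. In the whole population $y_a-r_a=\bX\tilde\beta_a$, so \eqref{e:normal} implies the orthogonality equations. The second moments of this pair are therefore a nonnegative multiple of an element of $\mathcal K$. Inequality \eqref{e:sep} gives $B_M(\tilde\beta)\le\lambda^2B_M(0)$. \qed

\subsection{Proof of Theorem~\ref{t:closed}}

By \eqref{e:split}, both $\Lambda_\pm$ are positive definite. Choose a basis of $\mathbb R^h$ in which their quadratic forms have diagonal matrices $\Delta$ and $\Delta^{-1}$. We can support each basis vector on one component of $H$. In this proof, coordinates, norms and inner products refer to this basis.

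Let $\ell$ and $u$ be the smallest and largest diagonal entries of $\Delta$. Then $u/\ell=\kappa^{1/2}$, so $K=(u+\ell)/(2\sqrt{u\ell})$. Write $s'=r_1+r_0$ and $t'=r_1-r_0$. The orthogonality equations in \eqref{e:program} say that each of $s-s'$ and $t-t'$ is orthogonal, in expectation, to both $\Delta s'$ and $\Delta^{-1}t'$.

\medskip
\noindent\textbf{Part (a).} We use the standard argument for the Kantorovich inequality, which also underlies bounds on the inefficiency of least squares \citep{bw}. Write $\|v\|_2^2=E\|v\|^2$. Since $(\Delta-\ell I)(uI-\Delta)\succeq0$,
\[
(u+\ell)E(s'^\T\Delta s')\ge\|\Delta s'\|_2^2+u\ell\|s'\|_2^2\ge2\sqrt{u\ell}\,\|\Delta s'\|_2\|s'\|_2 .
\]
By orthogonality, $E(s'^\T\Delta s')=E(s^\T\Delta s')\le\|s\|_2\|\Delta s'\|_2$. Hence $\|s'\|_2\le K\|s\|_2$. The same argument with $\Delta^{-1}$ gives $\|t'\|_2\le K\|t\|_2$. Adding the squares yields
\[
\|r_1\|_2^2+\|r_0\|_2^2\le K^2(\|y_1\|_2^2+\|y_0\|_2^2).
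\]
This positive definite form has no products across arms. It follows that $\lambda_H\le K$, and that a multiple of the form is a valid bound. Applying the inequality to a uniformly chosen copy proves the claim about $B_M$.

\medskip
\noindent\textbf{Part (b).} The case $\kappa=1$ follows from (a). Otherwise, let $e,f$ be basis vectors corresponding to $\ell,u$. With four independent signs, set
\begin{align*}
s&=\sqrt\ell\,\xi_1e+\sqrt u\,\xi_2f,& s'&=K(\sqrt u\,\xi_1e+\sqrt\ell\,\xi_2f),\\
t&=\sqrt u\,\eta_1e+\sqrt\ell\,\eta_2f,& t'&=K(\sqrt\ell\,\eta_1e+\sqrt u\,\eta_2f).
\end{align*}
Then
\[
E\{(s-s')^\T\Delta s'\}=u\ell\,E\{(t-t')^\T\Delta^{-1}t'\}=K\sqrt{u\ell}\,(u+\ell-2K\sqrt{u\ell})=0 .
\]
The other two equations hold by independence.

Exchanging the $\xi$'s and $\eta$'s shows that $(s',t')\eqd K(t,s)$, that is, $(r_1,r_0)\eqd K(y_1,-y_0)$. Different components are independent, and each has a symmetric distribution. An assignment reveals at most one arm in each component, so the change of sign does not affect the observed distribution. Lemma~\ref{l:recipe} applies with $\lambda=K$, and \eqref{e:program} holds as well. \qed

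\subsection{Proof of Theorem~\ref{t:aug}}

On the cycle, $\Lambda_-=I$ and $\Lambda_+$ is $2I$ plus the adjacency matrix. Its eigenvalue on constants is $4$. Its eigenvalues on centered vectors are
\[
4\sin^2\{\pi l/(2n)\}\in[4l^2/n^2,\ \pi^2l^2/n^2]\qquad(l=1,3,\ldots,n-2).
\]
In particular, $I\preceq\Lambda_1\preceq5I$. By \eqref{e:split}, adjustment replaces $s$ by $s'=s-Ps$, where $P$ is the $\Lambda_+$-orthogonal projection onto $\mathcal X$. It replaces $t$ by its ordinary least squares residual $t'$.

\medskip
\noindent\textbf{Step I. Upper bound.} Divide $[4/n^2,4]$ into $k$ intervals whose endpoints have ratio $n^{2/k}$. Let $\mathcal X$ be spanned by the projections of $x$ onto the corresponding spectral subspaces of $\Lambda_+$. Then $P$ acts separately on these subspaces. On each of them $I-P$ does not increase the $\Lambda_+$-norm, so $\|s'\|^2\le n^{2/k}\|s\|^2$. Also $\|t'\|\le\|t\|$. Since $V_1+V_0\le U\le2(V_1+V_0)$,
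\[
U(\tilde\beta)\le\frac5n(\|s'\|^2+\|t'\|^2),\qquad U(0)\ge\frac1{2n}(\|s\|^2+\|t\|^2).
\]
The upper bound follows.

\medskip
\noindent\textbf{Step II. A covariate with $k+1$ scales.} Let $L$ be the largest odd integer with $L^k\le n-2$. Take orthonormal eigenvectors $f_0,\ldots,f_k$ for $l=1,L,\ldots,L^k$. Their eigenvalues satisfy $g_{i+1}/g_i\ge\rho:=4L^2/\pi^2$, and $\rho>1$ for large $n$. Set $x=\sum_ig_i^{-1/2}f_i$.

Fix any admissible $\mathcal X$. Choose an orthonormal basis $(v_j)$ of $\mathcal X$ that is also $\Lambda_+$-orthogonal, and put
\[
\theta_j=v_j^\T\Lambda_+v_j,\qquad \phi_j=\theta_j^{-1/2}\Lambda_+^{1/2}v_j .
\]
The $\phi_j$ are orthonormal, and their span contains the unit vector $(k+1)^{-1/2}\sum_if_i$. Thus $\sum_j(f_i^\T\phi_j)^2\ge1/(k+1)$ for each $i$. So each $i$ has an index $j$ with $(f_i^\T\phi_j)^2\ge1/\{k(k+1)\}$. By the pigeonhole principle, some $i<i'$ have the same $j$.

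For this $j$, let $c=\|\Lambda_+v_j\|/\theta_j$. We have
\[
(f_i^\T\phi_j)^2=\frac{g_i(f_i^\T v_j)^2}{\theta_j}\le\frac{g_i}{\theta_j},\qquad
(f_{i'}^\T\phi_j)^2=\frac{(f_{i'}^\T\Lambda_+v_j)^2}{g_{i'}\theta_j}\le\frac{c^2\theta_j}{g_{i'}}.
\]
Multiplying these inequalities gives $c\ge\rho^{1/2}/\{k(k+1)\}$.

\medskip
\noindent\textbf{Step III. The outcomes.} Let $s=\Lambda_+v_j$, which is centered, and take $y_1=y_0=s/2$. Then $v_j^\T Ps=\|s\|^2/\theta_j=c\|s\|$, so $\|s'\|\ge(c-1)\|s\|$. Since $t'=0$, for large $n$ we obtain
\[
\frac{U(\tilde\beta)}{U(0)}=\frac{s'^\T\Lambda_1s'}{s^\T\Lambda_1s}\ge\frac{(c-1)^2}5 .
\]
As $L/n^{1/k}\to1$, the lower bound follows. \qed

\subsection{Proof of Proposition~\ref{p:incons}}

Give units $1$ and $2$ the covariates $1/n$ and $-1/n$ and the treated outcomes $1$ and $-1$. Set their other potential outcomes to zero. On the remaining units, let there be no treatment effect, and let $(X_i,Y_i)$ take each value in $\{-1,1\}^2$ exactly $N$ times. All variables are centered and $\tau=0$.

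The matrices $\Lambda_1,\Lambda_0,\Lambda_\tau$ equal the identity, except that $(\Lambda_1)_{11}=(\Lambda_0)_{11}=3$. Assumptions 1--5 of \citet{lu} hold. Their Assumption 6 holds with $\delta=0$ and all three limits equal to the $2\times2$ identity. Their rate condition holds because every intervention unit has degree one.

The matrix $n\Omega$ has an eigenvalue of order $n$ on $(1,1)^\T$, and the eigenvalue $2/n^2$ on $(1,-1)^\T$. Let $\hat\mu_z$ be the H\'ajek means of the outcomes. Adding and subtracting the two equations for $\hat\beta$ gives
\[
\hat\beta_1+\hat\beta_0=O_P(1),\qquad
\hat\beta_1-\hat\beta_0=4n\{T_1(1-\hat\mu_1)+C_1\hat\mu_0\}=4n\{T_1+o_P(1)\}.
\]
Put $a_n=w_1^\T\bX$ and $a_n'=w_1^\T1$. The H\'ajek means of the covariate are
\[
\hat x_1=\frac{a_n}{n+a_n'},\qquad \hat x_0=-\frac{a_n+O(1/n)}{n-a_n'+O(1)}.
\]
Hence $n(\hat x_1+\hat x_0)=-2a_na_n'/n+o_P(1)$, and
\[
\hat\tau(\hat\beta)=\hat\tau(0)-\tfrac12(\hat\beta_1+\hat\beta_0)(\hat x_1-\hat x_0)-\tfrac12(\hat\beta_1-\hat\beta_0)(\hat x_1+\hat x_0)
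=4T_1a_na_n'/n+o_P(1).
\]
By the central limit theorem, $(T_1,n^{-1/2}a_n,n^{-1/2}a_n')\to(J,\xi,\xi')$ in distribution. \qed

\subsection{Proof of Theorem~\ref{t:repair}}

\noindent\textbf{Step I. Population quantities.} Define the seminorm $|v|=(n^{-1}v^\T\Lambda v)^{1/2}$, and let $y^{(1)}=(y_1,0)$ and $y^{(0)}=(0,y_0)$. Then
\[
u_z:=V_z(0)-b_z^\T\Omega_\epsilon^{-1}b_z=\min_\gamma\{|y^{(z)}-D\gamma|^2+\epsilon\|\gamma\|^2\},
\]
with minimizer $\gamma_z=\Omega_\epsilon^{-1}b_z$. The sum $\beta^\epsilon=\gamma_1+\gamma_0$ minimizes $V(\beta)+\epsilon\|\beta\|^2$, so $\|\beta^\epsilon\|=O(\epsilon^{-1/2})$. Put $\sigma^2=V(\beta^\epsilon)$. For every $\beta$,
\begin{equation}\label{e:three}
\sigma^2\le V(\beta)+\epsilon\|\beta\|^2,\qquad
u_z\le V_z(\beta)+\epsilon\|\beta\|^2,\qquad
\sigma\le u_1^{1/2}+u_0^{1/2}.
\end{equation}
The second inequality uses $\gamma=(\beta_1,0)$ or $(0,\beta_0)$. The third is the triangle inequality.

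\medskip
\noindent\textbf{Step II. Estimation.} By Lemma~\ref{l:est}, both $\hat u_z-u_z$ and $\Omega_\epsilon^{-1}(\hat b_1+\hat b_0)-\beta^\epsilon$ are $O_P(n^{-1/2}/\epsilon)=O_P(n^{-2/5})$. The same lemma gives
\[
n^{1/2}(\hat\tau^\star-\tau)=W_n+O_P(n^{-2/5}),\qquad W_n=n^{-1/2}w^\T(y-D\beta^\epsilon).
\]
Here $E(W_n)=0$ and $\operatorname{var}(W_n)=\sigma^2$. Parts (a) and (b) follow from \eqref{e:three}. Moreover, $\hat U^\star\ge\sigma^2$ with probability tending to one. Since $\hat U^\star\ge4\epsilon$, the remainder is negligible relative to $(\hat U^\star)^{1/2}$.

\medskip
\noindent\textbf{Step III. Coverage.} It suffices to treat subsequences with $\sigma<\epsilon$ and with $\sigma\ge\epsilon$. In the first case, Chebyshev's inequality gives $W_n=o_P(\epsilon^{1/2})$, so the coverage tends to one.

In the second case, we use the following bound \citep[Section 3.2]{ross}. If $\psi_1,\ldots,\psi_n$ have mean zero, a dependency graph of bounded degree, and $\operatorname{var}(\sum_i\psi_i)=\sigma^2$, then the Wasserstein distance from $\sum_i\psi_i/\sigma$ to the standard normal distribution is
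\[
O\Big\{\sigma^{-3}\sum_iE|\psi_i|^3+\sigma^{-2}\Big(\sum_iE\psi_i^4\Big)^{1/2}\Big\}.
\]
The summands of $W_n$ are $O(n^{-9/20})$ and $\sigma\ge n^{-1/10}$, so the distance is $O(n^{-1/20})$. Thus $W_n/\sigma$ is asymptotically standard normal. Together with Step II, this proves (c). \qed

\end{document}
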